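# Coherent Dynamics of Infinite Networks: Beyond the Harmonic Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite network of heterogeneous linear systems responds, under strong coupling, like the harmonic mean of its nodes. We ask what replaces the harmonic mean when the size of the network tends to infinity before the coupling gain does. We consider undirected graphs of bounded weighted degree, $K$ node types $g_1,\dots,g_K$, coupling dynamics $f$, and frequencies at which every $g_k^{-1}/f$ has positive real part. When the high-gain limit exists and is common to all nodes, it is a mixture of weighted harmonic means, and every such mixture occurs on some graph. Spatially invariant coupling restricts the answer, however the types are arranged. For positive values of the $g_k$, the limit is then at most $30K^2$ times their geometric mean, weighted by the shares of the types. The geometric mean is attained for all shares, and the factor $30K^2$ cannot be replaced by one that grows more slowly than $K$. The examples for these last two statements have infinite-range coupling on groups that are not finitely generated.

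## I. Introduction

Large networks are often analyzed through one aggregate system that describes the common motion of their nodes. This is standard for power grids, and it underlies the blended-dynamics approach to multi-agent design [3]. It raises a basic question: how do the individual nodes combine into the aggregate?

Min, Pates and Mallada [1], [2] answer this question for linear networks whose algebraic connectivity is large. At generic frequencies, the transfer matrix approaches a rank-one matrix whose nonzero eigenvalue is the harmonic mean of the nodal transfer functions. They call this eigenvalue the coherent dynamics. Their result holds for fixed size, and for growing size if the algebraic connectivity diverges.

Many large networks are in the opposite regime. In a long chain or a large lattice with strong links, the algebraic connectivity is still small. Nearby nodes nevertheless move together, so there is a coherent response to be described. Coherence on lattices has been studied for identical nodes [4], where the question of how to average does not arise.

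In this paper, we let the size tend to infinity first and determine which coherent dynamics can then appear. Under the assumptions of Section II, we obtain the following.

- The coherent dynamics is a mixture of weighted harmonic means, and every mixture occurs (Theorems 1 and 2). For two types these are the means of Kubo and Ando [5]. They include the geometric and arithmetic means.
- If the coupling is invariant under an abelian group, as on $\mathbb Z^d$, then for positive nodal values the coherent dynamics is at most $30K^2$ times the geometric mean (Theorem 3). The constant does not depend on the dimension, the weights or the arrangement of the types.
- Within this class the geometric mean is attained, and it can be exceeded by a factor of order $K$ (Theorem 4). These examples use infinite-range coupling on groups that are not finitely generated.

Our analysis rests on Kac's link between resolvents and occupation times [6]. In that language, the closest earlier results are the generalized arcsine laws of Lamperti [7] and of Barlow, Pitman and Yor [8], and the fluctuation identities of Sparre Andersen [9] and Spitzer [10]. See [11]–[13] for recent developments. Those results rely on a particular geometry, such as half-lines or rays that meet at a point. Theorem 3 concerns an arbitrarily arranged potential with many values. Its proof adapts the classical idea of cyclic rearrangement. Theorem 4 uses the convex minorant of the Cauchy process [14].

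Section II sets up the problem. Section III treats general graphs and Section IV spatially invariant ones. Section V applies the results to damping and inertia, and Section VI concludes.

*Notation:* $\mathbb 1$ is the all-ones vector, $\mathbb 1_A$ is the indicator of $A$, and $e_i=\mathbb 1_{\{i\}}$. We write $[K]=\{1,\dots,K\}$, $x_+=\max(x,0)$, and $\mathcal P_K$ for the simplex of probability vectors in $\mathbb R^K$. Operators act on bounded sequences.

## II. Problem Setup

Let $\mathcal V$ be a countable set of nodes with a reference node $o$. Edges have weights $w_{ij}\ge0$, and the Laplacian is $[Ly]_i=\sum_j w_{ij}(y_i-y_j)$. Node $i$ has a type $\tau(i)\in[K]$ and dynamics $g_{\tau(i)}(s)$.

**Assumption 1.** The weights are symmetric, the graph is connected, and $\sup_i\sum_jw_{ij}<\infty$.

With coupling dynamics $f(s)$ and gain $\alpha>0$, the transfer matrix of [1] is

$$T_\alpha(s)=\big(\mathrm{diag}\{g^{-1}_{\tau(i)}(s)\}+\alpha f(s)L\big)^{-1}.$$

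We work on the set $\mathcal D$ of points $s$ at which $f$ and all $g_k$ are finite and nonzero and $\mathrm{Re}\,(g_k^{-1}(s)/f(s))>0$ for all $k$. For $f=1$ and strictly positive real nodes, $\mathcal D$ contains the closed right half-plane. If $f$ and all $g_k$ are positive real, $\mathcal D$ contains the positive real axis.

For $a\in\mathbb C^K$ with positive real parts, put

$$D_a=\mathrm{diag}\{a_{\tau(i)}\},\qquad R_\alpha(a)=(D_a+\alpha L)^{-1},\qquad Q_\alpha=(I+\alpha L)^{-1}.$$

Then $T_\alpha=f^{-1}R_\alpha(g_1^{-1}/f,\dots,g_K^{-1}/f)$ on $\mathcal D$.

### A. Motivating Example: Two Types on a Chain

Take a path with unit weights whose left half has type 1 and whose right half has type 2. Apply the same input to all nodes. If the path is finite and $\alpha\to\infty$, every response tends to $2/(g_1^{-1}+g_2^{-1})$ by [1].

Now take the path $\mathbb Z$, with type 1 at $i\le0$, and let $y=T_\alpha(s)\mathbb 1$. Define $|\rho_k|<1$ by $\alpha fg_k=\rho_k/(1-\rho_k)^2$. The deviation $y_i-g_k$ decays geometrically with ratio $\rho_k$ along the half-line of type $k$. Matching at the interface gives

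$$y_0=\frac{\rho_1}{\alpha f(1-\rho_1)(1-\rho_2)},\qquad y_1=\frac{\rho_2}{\alpha f(1-\rho_1)(1-\rho_2)}.$$

Thus $y_0y_1=g_1g_2$ at every gain. As $\alpha\to\infty$ we have $\rho_k\to1$, and every fixed node responds with the *geometric* mean $\sqrt{g_1g_2}$. This is Lévy's arcsine law in resolvent form [6].

### B. The Goal of This Work

We want to know which limits other than these two are possible.

**Definition 1.** The graph is *coherent* if $\|(e_i-e_j)^TQ_\alpha\|_1\to0$ as $\alpha\to\infty$, for all nodes $i,j$. The network *has coherent dynamics* if, in addition,

$$M(a):=\lim_{\alpha\to\infty}[R_\alpha(a)\mathbb 1]_o$$

exists for all $a\in(0,\infty)^K$. The network *has shares* $p\in\mathcal P_K$ if $[Q_\alpha\mathbb 1_{\{\tau=k\}}]_o\to p_k$ for all $k$.

A finite network has all three properties, and $p_k$ is its fraction of nodes of type $k$.

### C. Preliminaries

Let $X_t$ be the random walk with generator $-L$, started at $o$. Let $\Theta_t\in\mathcal P_K$ list the fractions of $[0,t]$ that it spends at each type. The Feynman–Kac formula gives $\|R_\alpha(a)\|\le1/\min_k\mathrm{Re}\,a_k$ and

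$$[R_\alpha(a)\mathbb 1]_o=\int_0^\infty\mathbb E\,e^{-t\langle a,\Theta_{\alpha t}\rangle}\,dt.\tag{1}$$

By (1), this response is the limit of the responses of finite induced subgraphs that exhaust $\mathcal V$. Our results therefore describe finite networks whose size is increased before their gain.

We also have the identity

$$R_\alpha(a)=Q_\alpha\,[I+(I-D_a)R_\alpha(a)].\tag{2}$$

Hence, on a coherent graph, the difference between the responses of two given nodes tends to zero, uniformly over inputs of norm at most one.

Finally, let $a$ be positive and $\Lambda>\max_ka_k$. Let $S_n$ be the Markov chain with kernel $P=Q_{\alpha/\Lambda}$, started at $o$. It is $X$ sampled at the points of a Poisson process of rate $\Lambda/\alpha$. Put $\psi(i)=1-a_{\tau(i)}/\Lambda$. Summing the Neumann series of $zP\,\mathrm{diag}\{\psi\}$ gives, for $0\le z\le1$,

$$\Sigma(z):=\sum_{n\ge0}z^n\,\mathbb E\prod_{k=1}^n\psi(S_k)=\Lambda\,\big[R_\alpha\big((1-z)\Lambda\mathbb 1+za\big)\mathbb 1\big]_o.\tag{3}$$

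## III. Coherent Dynamics on General Graphs

### A. Representation by Harmonic Means

**Theorem 1.** Suppose the network has coherent dynamics. There is a unique probability measure $\mu$ on $\mathcal P_K$, depending only on the graph and on $\tau$, such that for all $g_k$ and $f$, all $s\in\mathcal D$ and every node $i$,

$$\lim_{\alpha\to\infty}[T_\alpha(s)\mathbb 1]_i=\bar g(s):=\int_{\mathcal P_K}\Big(\sum_{k=1}^K\theta_kg_k^{-1}(s)\Big)^{-1}d\mu(\theta).\tag{4}$$

The network has shares $p=\int\theta\,d\mu$. If all $g_k(s)$ are positive, then

$$\Big(\sum_kp_kg_k^{-1}(s)\Big)^{-1}\le\bar g(s)\le\sum_kp_kg_k(s).\tag{5}$$

*Proof.* Let $\mu_N=\frac1N\int_0^N\mathrm{Law}(\Theta_{e^u})\,du$, and let $a$ be positive. Average (1) over $\alpha=e^u$, $u\in[0,N]$. For fixed $t$, replacing $\Theta_{e^ut}$ by $\Theta_{e^u}$ only shifts the range of $u$ by $\log t$. Hence

$$\Big|\frac1N\int_0^N[R_{e^u}(a)\mathbb 1]_o\,du-\int\frac{d\mu_N(\theta)}{\langle a,\theta\rangle}\Big|\le\frac2N\int_0^\infty|\log t|\,e^{-t\min_ka_k}\,dt\to0.$$

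Any weak limit point $\mu$ of $(\mu_N)$ therefore satisfies $M(a)=\int\langle a,\theta\rangle^{-1}d\mu$. The derivatives of $M$ at $a=\mathbb 1$ determine the moments of $\mu$, so $\mu$ is unique.

The functions $a\mapsto[R_\alpha(a)\mathbb 1]_o$ are holomorphic and locally uniformly bounded where all $\mathrm{Re}\,a_k>0$. By Montel's theorem and the identity theorem, they converge there together with their derivatives. Take $a_k=g_k^{-1}/f$. The factor $f$ cancels by homogeneity, which gives (4) at $o$. Identity (2) extends it to every node.

The derivative of $R_\alpha(a)\mathbb 1$ in $a_k$ at $a=\mathbb 1$ is $-Q_\alpha\mathbb 1_{\{\tau=k\}}$, which identifies the shares. Both inequalities in (5) follow from the convexity of $x\mapsto1/x$. ∎

A finite network corresponds to a point mass $\mu$. The chain of Section II-A corresponds to the arcsine law.

### B. Every Mixture Occurs

**Theorem 2.** For every probability measure $\mu$ on $\mathcal P_K$, there is a network satisfying Assumption 1 that has coherent dynamics given by (4).

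The construction attaches ever larger clusters to a hub. They act like the deep traps of Bouchaud's model [15].

*Proof.* For $m\ge1$, let $\mathcal C_m$ be a complete graph on $2^m$ nodes with edge weights $2^{-m}$. Join each of its nodes to a hub $o$ with weight $\epsilon_m=2^{-m}/(m(m+1))$. All weighted degrees are at most 2.

Choose the type fractions $\theta^m$ of $\mathcal C_m$ so that $\frac1n\sum_{m\le n}\delta_{\theta^m}\to\mu$ weakly. Almost every i.i.d. sample from $\mu$, rounded to multiples of $2^{-m}$, has this property. The type of the hub is arbitrary.

Fix a positive $a$, and let $y=R_\alpha(a)u$ with $\|u\|_\infty\le1$. Then $y=O(1)$. All implied constants below depend only on $a$. Let $\bar y_m$ be the average of $y$ on $\mathcal C_m$. For $i\in\mathcal C_m$,

$$a_{\tau(i)}y_i+\alpha(y_i-\bar y_m)+\alpha\epsilon_m(y_i-y_o)=u_i.$$

Subtracting the average of these equations over $\mathcal C_m$ shows that $y_i=\bar y_m+O(1/\alpha)$. With $\bar a_m=\langle a,\theta^m\rangle$, the averaged equation then gives

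$$\bar y_m-y_o=\frac{\bar u_m-\bar a_my_o+O(1/\alpha)}{\bar a_m+\alpha\epsilon_m}.\tag{6}$$

For fixed $m$ this tends to zero uniformly in $u$. Taking $a=\mathbb 1$ shows that the graph is coherent.

Now let $u=\mathbb 1$, and let $n$ be the first index with $\alpha\epsilon_n\le1$. Then $n\to\infty$ and $n=O(\log\alpha)$. Since $\epsilon_{m+1}\le\epsilon_m/2$, equation (6) yields

$$\bar y_m-y_o=\mathbb 1_{\{m\ge n\}}(\bar a_m^{-1}-y_o)+O(2^{-|m-n|}+1/\alpha).$$

The equation at the hub gives $\sum_m(\bar y_m-y_o)/(m(m+1))=O(1/\alpha)$. Substituting and multiplying by $n$, we obtain

$$y_o=n\sum_{m\ge n}\frac{\bar a_m^{-1}}{m(m+1)}+O(1/n+n/\alpha).$$

By summation by parts, the right side converges to the Cesàro limit of $\bar a_m^{-1}$. That limit is $\int\langle a,\theta\rangle^{-1}d\mu$. ∎

In particular, the measure $\mu=\sum_kp_k\delta_{e_k}$ gives the arithmetic mean. Both ends of (5) are therefore attained.

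## IV. Coherent Dynamics on Spatially Invariant Graphs

A network is *spatially invariant* if $\mathcal V$ is an abelian group, $o=0$, and $w_{ij}=w(j-i)$. Only the coupling is required to be invariant. The types may be placed arbitrarily.

**Lemma 1.** Every spatially invariant graph is coherent.

*Proof.* By connectedness, it suffices to treat $i,j$ with $w(j-i)>0$. Write $X_t=N_t\,(j-i)+X_t'$, where the Poisson variable $N_t$ counts the jumps by $j-i$ and is independent of $X'_t$. The total variation distance between $N_t$ and $N_t+1$ tends to zero. The same therefore holds for $i+X_t$ and $j+X_t$. Now use $Q_\alpha=\int_0^\infty e^{-t}e^{-\alpha tL}dt$. ∎

### A. Upper Bound by the Geometric Mean

We begin with a rearrangement lemma. When $\psi=\mathbb 1_A$ and $A$ is a half-line, it holds with equality and is the classical recursion behind [9], [10]. We need it for a weight $\psi$ that is unrelated to $A$.

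**Lemma 2.** Let $S_n=\xi_1+\dots+\xi_n$ be a random walk with i.i.d. steps on a countable abelian group $\mathcal V$. Let $\psi:\mathcal V\to[0,1]$, $A\subset\mathcal V$ and $\Pi_n=\prod_{k=1}^n\psi(S_k)$. Then

$$\sum_{i=1}^n\mathbb E\big[\Pi_{i-1}\mathbb 1_{\{S_i,\dots,S_n\in A\}}\big]\le\sum_{l=1}^n\mathbb E[\Pi_{l-1}]\;\mathbb P(S_{n-l+1}\in A).$$

*Proof.* For $l\le i\le n$, let $E_{l,i}$ be the event that $\xi_l+\dots+\xi_k\in A$ for all $k\in\{i,\dots,n\}$. Put

$$F_{l,i}=E_{l,i}\setminus\bigcup_{l<l'\le i}E_{l',i}.$$

On $E_{1,i}$, one of the events $F_{l,i}$ with $l\le i$ occurs. Moreover $\Pi_{i-1}\le\Pi_{l-1}$, and $\Pi_{l-1}$ is independent of $F_{l,i}$. The left side is therefore at most $\sum_l\mathbb E[\Pi_{l-1}]\sum_{i=l}^n\mathbb P(F_{l,i})$.

Fix $l$ and let $N=n-l+1$. Take $N$ i.i.d. steps $\xi'_k$ indexed by $\mathbb Z/N\mathbb Z$. Let $C(u,v)$ be the event that $\xi'_{-u}+\dots+\xi'_k\in A$ for all $0\le k\le v$. For $0\le u<N$, put

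$$F'_u=C(u,N-1-u)\setminus\bigcup_{0\le u'<u}C(u',N-1-u).$$

Then $\mathbb P(F'_u)=\mathbb P(F_{l,l+u})$. If $u'<u$, then $F'_{u'}\subset C(u',N-1-u)$, so the events $F'_u$ are disjoint. By commutativity, each implies that the sum of all $N$ steps lies in $A$. Hence $\sum_u\mathbb P(F'_u)\le\mathbb P(S_N\in A)$. ∎

The next lemma limits how fast the response can fall when a constant $q$ is added to every $a_k$. It holds at every gain, on finite and infinite groups alike.

**Lemma 3.** Consider a spatially invariant network. Let $a$ be positive and $y(q)=[R_\alpha(a+q\mathbb 1)\mathbb 1]_o$. For $b>0$, let $B=\{i:a_{\tau(i)}<b\}$. Then, for all $q>0$,

$$-q\,\frac{d}{dq}\log y(q)\le[Q_{\alpha/q}\mathbb 1_B]_o+2\sqrt{q/b}.\tag{7}$$

*Proof.* We use (3) with $\Lambda$ large and $z=1-q/\Lambda$. By spatial invariance, $S_n$ has i.i.d. steps. Define the probability measure

$$\nu(A)=(1-z)\sum_{n\ge1}z^{n-1}\mathbb P(S_n\in A)=(1-z)[P(I-zP)^{-1}\mathbb 1_A]_o=[Q_{\alpha/q}\mathbb 1_A]_o.$$

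Let $N$ be independent of the walk, with $\mathbb P(N=n)=(1-z)z^n$ for $n\ge0$. Put

$$h(x)=\mathbb E\prod_{k=0}^N\psi(x+S_k),\qquad h_A(x)=\mathbb P(x+S_0,\dots,x+S_N\in A).$$

Splitting $\Pi_n$ at each of its $n$ factors gives

$$(1-z)\,z\,\Sigma'(z)=\sum_{i\ge1}z^i\,\mathbb E[\Pi_{i-1}h(S_i)].\tag{8}$$

Multiplying Lemma 2 by $(1-z)z^n$ and summing over $n$ gives, for every $A$,

$$\sum_{i\ge1}z^i\,\mathbb E[\Pi_{i-1}h_A(S_i)]\le z\,\Sigma(z)\,\nu(A).\tag{9}$$

Choose $A=\{h>\eta\}$ with $\eta=\sqrt{q/b}$. Stop the walk at its first visit to the complement of $A$. Since $N$ is memoryless and $\psi\le1$, we get $h\le h_A+\eta$. Then (8) and (9) imply

$$(1-z)\,\Sigma'(z)/\Sigma(z)\le\eta+\nu(A).\tag{10}$$

It remains to compare $A$ with $B$. Write $h=\psi\tilde h$, where $\tilde h=1-z+zPh$. Then

$$(1-\psi)\tilde h=1-z-(I-zP)h,$$

and integration against $\nu$ yields

$$\int(1-\psi)\tilde h\,d\nu=(1-z)(1-[Ph]_o)\le q/\Lambda.$$

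On $A\setminus B$ we have $\tilde h\ge h>\eta$ and $1-\psi\ge b/\Lambda$. Thus $\nu(A\setminus B)\le q/(b\eta)=\eta$, and the right side of (10) is at most $\nu(B)+2\eta$.

By (3), the left side of (10) equals

$$\frac{q\,[R(I-D_a/\Lambda)R\mathbb 1]_o}{[R\mathbb 1]_o},\qquad R=R_\alpha(q\mathbb 1+za).$$

As $\Lambda\to\infty$ with $q$ fixed, this converges to the left side of (7). ∎

**Theorem 3.** Consider a spatially invariant network with $K$ types and shares $p$. For every $a\in(0,\infty)^K$,

$$\limsup_{\alpha\to\infty}\,[R_\alpha(a)\mathbb 1]_o\le30K^2\prod_{k=1}^Ka_k^{-p_k}.\tag{11}$$

If the network has coherent dynamics, then at every $s$ with all $\mathrm{Re}\,g_k^{-1}(s)>0$,

$$|\bar g(s)|\le30K^2\prod_{k=1}^K\big(\mathrm{Re}\,g_k^{-1}(s)\big)^{-p_k}.\tag{12}$$

*Proof.* Order the types so that $a_1\le\dots\le a_K$. Put $q_0=0$ and $q_k=a_k/(4K^2)$.

On $[q_{k-1},q_k]$, apply (7) with $b=a_k$ and integrate against $dq/q$. The square-root term contributes at most $4\sqrt{q_k/a_k}=2/K$. For $k=1$ the set $B$ is empty. For $k\ge2$ it contains only nodes of types below $k$, and dominated convergence gives

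$$\limsup_{\alpha\to\infty}\,\log\frac{y(q_{k-1})}{y(q_k)}\le(p_1+\dots+p_{k-1})\log\frac{q_k}{q_{k-1}}+\frac2K.$$

Add these bounds and use $y(q_K)\le1/q_K$. Summation by parts yields

$$\limsup_{\alpha\to\infty}\,\log y(0)\le2-\sum_kp_k\log q_k.$$

Since $4e^2<30$, this proves (11). Inequality (12) follows from (4) and (11), because $|\sum_k\theta_kg_k^{-1}|\ge\sum_k\theta_k\mathrm{Re}\,g_k^{-1}$. ∎

**Remark 1.** Let $\rho=\max_ka_k/\min_ka_k$. Round each $a_k$ down to $\min_ka_k$ times a power of $e$, and merge types with equal values. By (1), this can only increase the response. The factor $30K^2$ in (11) may therefore be replaced by $30e(1+\log\rho)^2$, whatever the number of types.

### B. Tightness of the Bound

**Theorem 4.**

(a) For every $p\in\mathcal P_K$, there is a spatially invariant network with shares $p$ and coherent dynamics such that $M(a)=\prod_ka_k^{-p_k}$ for all positive $a$.

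(b) There is an absolute constant $c_0>0$ with the following property. For every $K\ge2$, there is a spatially invariant network with shares $p_k=1/K$ and coherent dynamics such that, for $a_k=e^{-k}$,

$$M(a)\ge c_0K\prod_ka_k^{-1/K}.$$

The networks are built on $\bigoplus_{m\ge1}\mathbb Z_2$ and on its product with $\mathbb Z$. The proof is in the Appendix.

Theorems 3 and 4(a) determine the largest coherent response of a spatially invariant network, for every $a$ and $p$, up to a factor depending only on $K$. By Theorem 4(b), the worst such factor lies between $c_0K$ and $30K^2$.

## V. Application: Effective Damping and Inertia

Consider swing dynamics $g_k(s)=1/(m_ks+d_k)$ with $m_k,d_k>0$ and $f(s)=1/s$. If the network has coherent dynamics, then (4) holds for $s>0$ and reads

$$\bar g(s)=\int\frac{d\mu(\theta)}{\langle\theta,m\rangle s+\langle\theta,d\rangle}.$$

For a finite network this is a single swing model, as in [1]. For an infinite one it need not be rational, as the chain of Section II-A shows.

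Define the effective damping by $1/d_{\rm eff}=\bar g(0)=\|\bar g\|_{\mathcal H_\infty}$. Our results give the following.

| Network | Effective damping |
|---|---|
| Finite | $d_{\rm eff}=\sum_kp_kd_k$ |
| Spatially invariant | $d_{\rm eff}\ge\prod_kd_k^{p_k}/(30K^2)$; the value $\prod_kd_k^{p_k}$ occurs |
| General | $d_{\rm eff}\ge(\sum_kp_k/d_k)^{-1}$; equality occurs |

The same statements hold for the effective inertia, defined by $1/m_{\rm eff}=\lim_{s\to\infty}s\bar g(s)$.

For example, let half of the nodes have damping 1 and the other half damping $\varepsilon\ll1$. A finite network has $d_{\rm eff}\approx1/2$. Among spatially invariant networks the worst case is of order $\sqrt\varepsilon$, and among general networks it is of order $\varepsilon$. Averaging the damping coefficients can thus overstate the effective damping by an arbitrarily large factor, even though neighbouring machines are coherent.

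## VI. Conclusions

The harmonic mean is one of many possible coherent dynamics. When size is increased before gain, the possible limits are exactly the mixtures of weighted harmonic means. For positive nodal values, spatial invariance confines them between the harmonic mean and a polynomial-in-$K$ multiple of the geometric mean.

Two questions remain open. The exponent of $K$ in the best constant lies between 1 and 2, and we have not determined it. Also, convergence in (4) is proved only on $\mathcal D$, which for swing dynamics with $f=1/s$ excludes the imaginary axis.

## Appendix

Let $\Gamma$ be the group of finitely supported binary sequences $\omega=(\omega_m)_{m\ge1}$. Give weight $m^{-2}$ to each edge that flips coordinate $m$. Both networks below are coherent by Lemma 1.

### A. Proof of Theorem 4(a)

Choose a sequence $(\kappa_m)$ in $[K]$ in which each $k$ has asymptotic frequency $p_k$. Give $\omega\ne0$ the type $\kappa_m$, where $m$ is its largest nonzero coordinate. The type of $0$ is arbitrary.

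Fix $n$ in (3). Let $J_i$ be the largest coordinate flipped during the $i$th step of $S$. That step lasts for a time $\alpha t$, where $t$ is exponential with rate $\Lambda$. Hence, uniformly for $x=m/\alpha$ in compact subsets of $(0,\infty)$,

$$\alpha\,\mathbb P(J_i=m)-\mathbb E\big[t\,x^{-2}e^{-t/x}\big]\to0.$$

The subtracted term is a continuous probability density in $x$. So the i.i.d. pairs $(J_i/\alpha,\kappa_{J_i})$ converge in law to a pair with independent components, the first continuous and the second with law $p$.

For fixed $\epsilon>0$, the expected number of coordinates $m\ge\epsilon\alpha$ flipped twice during the $n$ steps is $O(\alpha^2\sum_{m\ge\epsilon\alpha}m^{-4})\to0$. With probability tending to one, the type of $S_k$ is therefore $\kappa_{\max(J_1,\dots,J_k)}$ for all $k\le n$.

It follows that $\sigma_n=\lim_\alpha\mathbb E\,\Pi_n$ exists. Put $\psi_k=1-a_k/\Lambda$. Conditioning on the position of the largest $J_i$ gives

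$$\sigma_n=\frac1n\sum_{l=1}^n\sigma_{n-l}\sum_kp_k\psi_k^{\,l},\qquad\text{so}\qquad\sum_n\sigma_nz^n=\prod_k(1-z\psi_k)^{-p_k}.$$

Set $z=1$ in (3). Dominated convergence gives $M(a)=\prod_ka_k^{-p_k}$, and Theorem 1 identifies the shares. ∎

The measure $\mu$ here is the Dirichlet law with parameter $p$, and the product formula is the one in [16].

### B. Proof of Theorem 4(b)

Throughout, $C$ denotes absolute constants and $F(c)=\frac12+\frac1\pi\arctan c$.

**Step 1: the network.** On $\mathbb Z\times\Gamma$, keep the above weights in the second factor. Give weight $1/(\pi x^2)$ to a jump by $x\ne0$ in the first. The walk $(x_t,\omega_t)$ has independent components.

The characteristic exponent of $x_t$ is $|\xi|-\xi^2/(2\pi)$ for $|\xi|\le\pi$. Thus $x_{\alpha t}/\alpha$ converges in finite-dimensional distributions to a standard Cauchy process $Z_t$.

The second component acts as a clock. Its number of ones $|\omega_t|$ is a sum of independent Bernoulli variables, with mean

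$$\sum_m\tfrac12\big(1-e^{-2t/m^2}\big)\sim\sqrt{\pi t/2}.$$

Hence $2|\omega_t|^2/(\pi t)\to1$ in probability.

Give $(x,\omega)$ the type $\lceil KF(\pi x/(2|\omega|^2))\rceil$, and any type if $\omega=0$. The types seen at times $\alpha r$ converge in finite-dimensional distributions to $k(r)=\lceil KF(Z_r/r)\rceil$. Expanding the exponential in (1) shows that the network has coherent dynamics, with

$$M(a)=\int_0^\infty\mathbb E\exp\Big(-\int_0^ta_{k(r)}\,dr\Big)dt.$$

Each $k(r)$ is uniform on $[K]$, so the shares are $1/K$.

Now take $a_k=e^{-k}$ and $q=e^{-K}$. Let $\zeta$ be an independent exponential time of rate $q$. For $1\le k<K$, let $b_k=F^{-1}(k/K)$, and let $O_k$ be the time in $[0,\zeta]$ during which $Z_r\le b_kr$. Since $a_{k(r)}\le q+\sum_{k<K}e^{-k}\mathbb 1_{\{k(r)\le k\}}$,

$$M(a)\ge q^{-1}\,\mathbb E\exp\Big(-\sum_{k<K}e^{-k}O_k\Big).\tag{13}$$

**Step 2: the convex minorant.** We use the following theorem of Pitman and Uribe Bravo [14], specialized to the Cauchy process. It holds for any rate $q>0$.

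> The greatest convex minorant $\check Z$ of $Z$ on $[0,\zeta]$ consists of linear faces, whose lengths sum to $\zeta$. Their lengths and slopes $(\ell_i,c_i)$ form a Poisson process with intensity $\ell^{-1}e^{-q\ell}d\ell\,dF(c)$. Given the faces, the excursion $Z-\check Z$ over a face $(\ell,c)$ has the law of $W-\min W$, cyclically shifted to start at its minimum. Here $W_r=Z_r-cr$ on $[0,\ell]$, conditioned on $Z_\ell=c\ell$.

We claim that the excursion over a face $(\ell,c)$ satisfies

$$\mathbb E\big[\text{time spent at height at most }x\big]\le C(1+c^2)\min(\ell,x).\tag{14}$$

The increments of the bridge $W$ are cyclically exchangeable, so this expectation equals $\ell\,\mathbb P(\min W\ge-x)$. By scaling, it suffices to prove $\mathbb P(\min W\ge-x)\le C(1+c^2)x$ for $\ell=1$.

Let $Y_r=Z_r-cr$, without conditioning. The increments of $W$ on $[0,\frac13]\cup[\frac23,1]$ have a density with respect to those of $Y$. It is a ratio of Cauchy densities and is at most $3(1+c^2)$. Reversing time on the last third, we obtain

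$$\mathbb P(\min W\ge-x)\le3(1+c^2)\;\mathbb P\big(\inf\nolimits_{[0,1/3]}Y\ge-x\big)\;\mathbb P\big(\sup\nolimits_{[0,1/3]}Y\le x\big).$$

Replacing $1/3$ by an independent exponential time of rate 1 costs a constant factor. Up to that time, $-\inf Y=\sum_i\ell_i(c-c_i)_+$. The Laplace functional of the Poisson process gives

$$\mathbb E\,e^{(\inf Y)/x}=\exp\Big(-\int\log\big(1+(c-c')_+/x\big)\,dF(c')\Big).$$

By symmetry, $\mathbb E\,e^{-(\sup Y)/x}$ has the same form with $(c'-c)_+$. Markov's inequality now bounds the product of the two probabilities by

$$C\exp\Big(-\int\log\frac{|c-c'|}{x}\,dF(c')\Big)=\frac{Cx}{\sqrt{1+c^2}}.$$

This proves (14).

**Step 3: forbidding long faces.** Put

$$\ell_*(c)=Ke^{KF(c)}(1+c^2)^{-2},$$

and let $\mathcal E$ be the event that $\ell_i\le\ell_*(c_i)$ for all $i$. We use the three facts

$$\int_x^\infty\frac{e^{-t}}t\,dt\le\log\Big(1+\frac1x\Big)\le x-\log x,\qquad\int q\ell_*\,dF\le1,\qquad\int\log(1+c^2)\,dF=\log4.$$

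They give

$$\mathbb P(\mathcal E)\ge\exp\Big(-1+\int\log(q\ell_*)\,dF\Big)=\frac{qKe^{K/2}}{16e}.\tag{15}$$

Given $\mathcal E$, the faces are again Poisson, with intensity at most $\mathbb 1_{\{\ell\le\ell_*(c)\}}\ell^{-1}d\ell\,dF(c)$. The conditional laws of the excursions are unchanged.

**Step 4: the occupation times.** We show that

$$\mathbb E[O_k\mid\mathcal E]\le Ce^k/K.\tag{16}$$

Write $b=b_k$ and $\delta_i=|c_i-b|$. The convex function $\check Z_r-br$ starts at 0 and has minimum $-\Delta$, where

$$\Delta=\sum_i\ell_i(b-c_i)_+.$$

A time $r$ contributes to $O_k$ only if $\check Z_r-br\le0$ and $Z_r-\check Z_r\le\Delta$. Let $\Delta_i$ be the sum defining $\Delta$ with face $i$ omitted. We split the faces into three classes.

1. *Faces with $\delta_i>1$.* The function $\check Z_r-br$ can stay in $[-\Delta,0]$ with slope of modulus above 1 for a total time of at most $2\Delta$.

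2. *Faces with $\delta_i\le1$ and $\ell_i\delta_i>\Delta_i$.* At most one has slope below $b$, since it accounts for more than half of $\Delta$. At most one with slope above $b$ contributes, since it lifts $\check Z_r-br$ above 0. By (14), their expected contribution given the faces is at most $C(1+b^2)\Delta$.

3. *Faces with $\delta_i\le1$ and $\ell_i\delta_i\le\Delta_i$.* Here $\Delta\le2\Delta_i$. By (14), face $i$ contributes at most $C(1+b^2)\min(\ell_i,\Delta_i)$ in expectation given the faces. The Mecke formula [17] bounds the expectation, given $\mathcal E$, of the sum of these minima by

$$\mathbb E\Big[\frac2\pi\int_0^1\!\!\int_0^{\Delta/\delta}\min(\ell,\Delta)\,\frac{d\ell}\ell\,d\delta\;\Big|\;\mathcal E\Big]=\frac4\pi\,\mathbb E[\Delta\mid\mathcal E].$$

Together, these give

$$\mathbb E[O_k\mid\mathcal E]\le C(1+b^2)\,\mathbb E[\Delta\mid\mathcal E]\le C(1+b^2)\int_{-\infty}^b(b-c)\,\ell_*(c)\,dF(c).$$

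Substitute $c=\tan\phi$, $b=\tan\phi_k$ and $u=K(\phi_k-\phi)/\pi$. Then $e^{KF(c)}=e^{k-u}$. Since $\cos\phi_k=\sin(\pi k/K)\ge2/K$, we also have

$$\frac{(1+b^2)(b-c)}{(1+c^2)^2}=\sin(\phi_k-\phi)\Big(\frac{\cos\phi}{\cos\phi_k}\Big)^3\le\frac{\pi u}K(1+2u)^3.$$

The last bound on $\mathbb E[O_k\mid\mathcal E]$ is therefore at most $C(e^k/K)\int_0^\infty u(1+2u)^3e^{-u}du$, which proves (16).

Finally, restrict the expectation in (13) to $\mathcal E$ and apply Jensen's inequality. By (15) and (16),

$$M(a)\ge\frac{\mathbb P(\mathcal E)}q\exp\Big(-\sum_{k<K}e^{-k}\,\mathbb E[O_k\mid\mathcal E]\Big)\ge\frac{e^{-C}}{16e}\,Ke^{K/2}.$$

Since $\prod_ka_k^{-1/K}=e^{(K+1)/2}$, the proof is complete. ∎
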